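# Least Damping for Connectivity-Preserving Swarm Teleoperation With Delays and Operator Handovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enough damping keeps a teleoperated swarm connected under communication delays, but it also slows the operator down. This paper bounds the least damping $D^*$ that the operator must feel if every link is to survive. The robots communicate over a fixed network of diameter $d\ge2$, with delays at most $T$, and every link starts at least $\epsilon$ inside the communication range. The operator pushes one robot at a time, with force at most $\bar f$, in at most $k$ sessions, and changes robots without notice. For one session, $D^*=2\bar fT/\epsilon$ in every dimension. For unlimited sessions, every deterministic distributed controller needs damping at least $(\lfloor\log_2d\rfloor+1)\bar fT/\epsilon$. For robots with one degree of freedom, a clamping controller attains any damping above $(\log_2d+3)\bar fT/\epsilon$, and the constant $3$ cannot be lowered in general. For such robots, $D^*$ is asymptotic to $\min\{2k,\log_2d\}\,\bar fT/\epsilon$ as this minimum grows. With $n$ degrees of freedom, the upper bounds lose a factor of at most $\sqrt n$. The controller uses a common clock, relayed time-stamped messages and unsaturated actuators.

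## I. Introduction

Teleoperated swarms combine the judgement of a human operator with the reach of many robots [2]. Because radios have limited range, the swarm controller must keep neighbours close while the operator moves the group. Gradients of inter-robot potentials preserve the links of autonomous kinematic networks [3]. With injected damping or virtual proxies, they also serve Euler-Lagrange (EL) networks with delays [4] and bounded actuation [5].

Yang, Shi and Constantinescu [1] preserve a tree network under bounded time-varying delays and a bounded operator force. The force acts on one fixed robot, called *informed*. Their conditions demand a damping gain at least quadratic in the number of robots (Remark 4), and they leave open how much damping is necessary. The informed robot need not be fixed: in [6], the swarm reselects it online to improve tracking. An operator may likewise wish to steer first one robot and then another.

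Existing limits concern other models. Farnam and Sarlette [7] rule out string stability for homogeneous controllers with relative measurements when all vehicles are disturbed. Dynia et al. [8] bound the speed of an explorer under particular relay strategies. The closest results come from gradient clock synchronization. Fan and Lynch [9] showed that the skew between neighbouring clocks must grow with the diameter, and Lenzen, Locher and Wattenhofer [10] established the order $\Theta(\log d)$; see [11] for a recent refinement. Those lower bounds rest on hidden drifts or delays, and the matching algorithms need every node to keep correcting its own value. Here the lower bound must hold with exact measurements and known delays, and the informed robot must obey the operator.

This paper bounds the least damping from both sides. The lower bound borrows from [9], [10] the idea of accumulating stretch on nested subpaths, and realizes it by a bisection that loses no stretch between scales. The controller drives virtual points, as in [2], by clamps in the manner of McShane's Lipschitz extension [12]. Its main ingredient is a metric on robot-time pairs under which no robot ever has to react to a command that it has not yet received.

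The paper has four contributions, all for fixed networks of diameter $d\ge2$:

1. It proves a lower bound for all deterministic distributed controllers.
2. It constructs a controller, using a common clock and relayed messages, that matches the leading constant for one degree of freedom and is within $\sqrt n$ of it for $n$ degrees.
3. It finds the exact optimum for a fixed informed robot, which does not depend on the size of the swarm.
4. It finds the exact optimum under unlimited handovers for a family of trees with one degree of freedom and a common starting point.

## II. Problem Formulation

Consider $N$ robots with $n$ degrees of freedom and dynamics

$$M_i(x_i)\ddot x_i+C_i(x_i,\dot x_i)\dot x_i=u_i+f_i,\tag{1}$$

where $u_i$ is the control and $f_i$ is the operator force. The models are smooth and, as in [1], have the following properties for some positive $\lambda_1,\lambda_2,c_0$:

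- **P.1** $M_i$ is symmetric and $\lambda_1I\preceq M_i\preceq\lambda_2I$.
- **P.2** $\dot M_i-2C_i$ is skew-symmetric.
- **P.3** $\|C_i(x,y)z\|\le c_0\|y\|\|z\|$.

The network is a fixed connected undirected graph $\mathcal G$, not necessarily a tree, with hop distance $\operatorname{dist}$ and diameter $d\ge2$. At time $t$, robot $i$ receives what its neighbour $j$ sent at time $t-T_{ji}(t)$, provided that

$$\|x_i(t)-x_j(t-T_{ji}(t))\|<r.\tag{2}$$

This is the link model of [1].

**Assumption 1.** The robots are at rest for $t\le0$. Every link satisfies $\|x_i(0)-x_j(0)\|\le\hat r=r-\epsilon$, where $0<\epsilon\le r$.

**Assumption 2.** The delays satisfy $0\le T_{ij}(t)\le T$ for a known $T>0$.

**Assumption 3.** A *command* consists of *sessions* $q=1,2,\dots$, finitely many in any bounded time. The sessions occupy successive disjoint intervals $[a_q,b_q)\subset[0,\infty)$. During session $q$, one informed robot $g_q$ receives a measurable force $f$ with $\|f\|\le\bar f$. All other operator forces are zero.

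**Assumption 4.** Controllers are deterministic and causal, and their forces are not saturated. Each robot knows $\mathcal G$, reads a common clock, measures its own state, and exchanges arbitrary messages with its neighbours in $\mathcal G$ only. During session $q$, robot $g_q$ is told $q$ and $f(t)$. No robot is told the future of the command.

**Problem 1.** Given $D>0$, $\delta>0$ and $k\in\{1,2,\dots,\infty\}$, find a controller that meets the following objectives for all initial states, delays and commands with at most $k$ sessions allowed by Assumptions 1-4.

1. Condition (2) holds on every link, in both directions, for all $t\ge0$.
2. The informed robot behaves as a damper $D$ up to the tolerance $\delta$:
$$\Big\|x_{g_q}(t)-x_{g_q}(s)-\frac1D\int_s^tf\Big\|\le\delta\qquad\text{for }a_q\le s\le t\le b_q.\tag{3}$$
3. All velocities are bounded. If there is no session after some time, then $\dot x_i\to0$ and $x_i-x_j\to0$ for all $i,j$.

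Let $D_k^*$ be the infimum of the $D$ for which Problem 1 is solvable for every $\delta>0$. Write $v=\bar f/D$ for the top speed granted to the operator.

**Remark 1.** Objectives 1 and 3 correspond to those of [1], whose setting is $k=1$. They can be met by almost freezing the swarm. Objective 2 measures how much of the command survives.

## III. Main Results

The first subsection derives the lower bound. The next two construct scalar references with the required invariance. The last transfers these references to the EL swarm and combines the bounds.

### A. Damping Lower Bound by Bisection

Set every delay equal to $T$, fix a unit vector $e$, and let $X_i=e^{\mathsf T}x_i$. Consider a controller that meets objective 1 and the following consequence of (3). Whenever robot $g$ receives the force $\sigma\bar fe$, $\sigma=\pm1$, on an interval $[s,t)$ within one session,

$$\sigma\big(X_g(t)-X_g(s)\big)\ge v(t-s)-\delta.\tag{4}$$

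Two facts hold for every such controller. First, summing (2) along a shortest path gives

$$|X_j(s+\ell T)-X_i(s)|<\ell r\qquad\text{if }\operatorname{dist}(i,j)=\ell\ge1,\ s\ge0.\tag{5}$$

Second, information travels at finite speed. Suppose that two commands agree before time $s$ and afterwards involve only robots in a set $S$. Then they produce the same $x_j(t)$ for $t\le s+T\operatorname{dist}(j,S)$. Indeed, before time $s+aT$, a robot at distance at least $a\ge1$ from $S$ receives only messages sent before $s+(a-1)T$ by robots at distance at least $a-1$. The claim follows by induction on $a$ and continuity of positions.

An ordered pair of distinct robots $(i_-,i_+)$ has *length* $\operatorname{dist}(i_-,i_+)$. Its *slope* at time $s$ is $X_{i_+}(s)-X_{i_-}(s)$ divided by its length. To *pull* the end $i_\sigma$ is to apply the force $\sigma\bar fe$ to it.

**Lemma 1.** Fix the command before time $s$, a pair $(i_-,i_+)$, and a robot $j$ at distance $\ell$ from both ends. There are numbers $A_-,A_+<\ell r$ with

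$$A_-+A_+=X_{i_+}(s)-X_{i_-}(s)$$

and the following property. If the session budget permits pulling $i_\sigma$ on $[s,s+\ell T)$, then after this pull the pair obtained by replacing $i_{-\sigma}$ with $j$ has slope at least $A_\sigma/\ell+vT-\delta/\ell$.

*Proof.* The number $\zeta=X_j(s+\ell T)$ is the same for all continuations of the command that involve only $i_-$ and $i_+$. Put $A_\sigma=\sigma(X_{i_\sigma}(s)-\zeta)$. The sum is as stated, (5) gives $A_\sigma<\ell r$, and (4) gives the new slope. ∎

Let $Z_a$ be the number of heads in $a$ fair coin tosses. Define

$$G(a,b)=1+2\,\mathbb E\min\{b,Z_a\},\qquad \Gamma(k,m)=1+G(m-1,k-1)=2\,\mathbb E\min\{k,1+Z_{m-1}\}.$$

Then $G(a,-1)=-1$, and $G(0,b)=1$ for $b\ge0$. Conditioning on one toss gives

$$G(a,b)=1+\tfrac12G(a-1,b)+\tfrac12G(a-1,b-1)\qquad(a\ge1,\ b\ge0).\tag{6}$$

**Lemma 2.** Let $m,L\ge1$ be integers, and fix the command before time $s$. Suppose that a pair of length $2^mL$ has slope $p$ at time $s$, and that $k\ge1$ further sessions are allowed. Then

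$$r>p+vT\,\Gamma(k,m)-3\delta/L.$$

*Proof.* Call a pair *held* if one of its ends is informed just before the current time. That end can be pulled without opening a session. Put $\delta_a=(3-2^{1-a})\delta/L$. The first step is to prove, by induction on $a\ge0$, that a held pair of length $2^aL$ and slope $p$, with $b\ge0$ further sessions allowed, satisfies

$$r>p+vT\,G(a,b)-\delta_a.\tag{7}$$

Let $s$ be the current time and $i_\sigma$ the held end. For $a=0$, pull $i_\sigma$ for a time $LT$. By (5) and (4),

$$Lr>\sigma\big(X_{i_\sigma}(s+LT)-X_{i_{-\sigma}}(s)\big)\ge Lp+LvT-\delta,$$

which is (7).

For $a\ge1$, apply Lemma 1 to the midpoint $j$ of a shortest path between the ends. Here $\ell=2^{a-1}L$ and $\delta_a=\delta_{a-1}+\delta/\ell$. Pulling either end produces a held pair of length $\ell$, and only pulling $i_{-\sigma}$ costs a session. The induction hypothesis therefore gives

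$$\begin{aligned}r&>A_\sigma/\ell+vT\big(1+G(a-1,b)\big)-\delta_a,\\ r&>A_{-\sigma}/\ell+vT\big(1+G(a-1,b-1)\big)-\delta_a.\end{aligned}\tag{8}$$

If $b=0$, the second pull is not allowed. The second inequality still holds, because $G(a-1,-1)=-1$ and $A_{-\sigma}<\ell r$. Since $A_-+A_+=2\ell p$, averaging (8) and using (6) proves (7).

For the pair in the statement, perform the same bisection with $a=m$ and open a new session for either pull. Both inequalities in (8) then hold with $G(m-1,k-1)$. Their average proves the lemma. ∎

**Theorem 1.** Let $m,L\ge1$ be integers with $2^mL\le d$. Under Assumptions 1-4, every controller that guarantees objective 1 and (4) for commands with at most $k$ sessions satisfies

$$vT\,\Gamma(k,m)<\epsilon+3\delta/L.$$

This remains true if every session is required to last at least $LT$.

*Proof.* Let $o$ be an end of a diameter, and choose $x_i(0)=\hat r\operatorname{dist}(o,i)\,e$. This satisfies Assumption 1. Any pair $(o,j)$ of length $2^mL$ has slope $\hat r$ at time $0$, so Lemma 2 applies. Every pull in its proof lasts at least $LT$. ∎

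**Remark 2.** For $k\ge m$, $\Gamma(k,m)=m+1$. Thus, with unlimited sessions, the top speed is $O(1/\log d)$ for every fixed tolerance and every fixed minimum session length. The proof uses no actuator limit and no synchronization requirement.

### B. Set Invariance by Clamping

Let $R=dT$. Choose a sampling period $h$ with $T/h$ an integer, and put $t_l=lh$. An *event* $P=(i_P,t_P)$ is a robot together with a sampling time $t_P\ge0$. Define the pseudometrics

$$\Lambda(P,Q)=T\operatorname{dist}(i_P,i_Q),\qquad\tau(P,Q)=\min\{|t_P-t_Q|,R\},\qquad\varrho=\max\{\Lambda,\tau\}.$$

All three are at most $R$. Say that $Q$ *hears* $P$ if $t_Q\ge t_P+\Lambda(P,Q)$.

Step $l\ge1$ is *active* if $[t_{l-1},t_l)$ lies within one session. Denote that session by $q_l$, and put $P_l=(g_{q_l},t_l)$ and $P_l^-=(g_{q_l},t_{l-1})$. Each active step prescribes a scalar displacement $\Delta_l$ with $|\Delta_l|\le wh$, for a fixed $w>0$. Given radius functions $\nu_q:[0,R]\to[0,\infty)$, the robots compute a scalar reference $y$ as follows.

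> **Algorithm 1** (robot $i$ at time $t_l$)
>
> 1. If step $l$ is active and $i=g_{q_l}$, create the record $(P_l,q_l,c_l)$, where $c_l=y(P_l^-)+\Delta_l$.
> 2. Let $Q=(i,t_l)$ and start from the value $0$.
> 3. Take the records $(P,q,c)$ such that $Q$ hears $P$, oldest first. For each, replace the current value by the nearest number within distance $w\,\nu_q(\tau(P,Q))$ of $c$.
> 4. Output the result as $y(Q)$. Transmit all known records continuously.

While the links persist, a record crosses each link within time $T$. Hence every record needed in line 3 has arrived. The radii must now be chosen so that robots with different information remain close.

**Definition 1.** A *gauge* for a command and radii $\nu_q$ is a sequence of pseudometrics $\Omega_0\le\Omega_1\le\cdots$ on the set of all events such that, for each active $l$,

$$\Omega_l(P_l,Q)=\nu_{q_l}(\tau(P_l,Q))\qquad\text{if }Q\text{ hears }P_l,\tag{9}$$

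$$\Omega_l(P_l,Q)\ge\Omega_{l-1}(P_l^-,Q)+h\qquad\text{otherwise.}\tag{10}$$

**Lemma 3.** If a gauge exists, Algorithm 1 has the following properties.

- (a) $|y(P)-y(Q)|\le w\,\Omega_l(P,Q)$ whenever $t_P,t_Q\le t_l$.
- (b) $y(P_l)-y(P_l^-)=\Delta_l$ for every active $l$.
- (c) If no step after $l$ is active, $y$ is constant on the events with $t_Q\ge t_l+R$.

*Proof.* Let $F_l(Q)$ be the value in line 3 at the event $Q$ after the records of steps up to $l$ have been processed. Thus $F_0=0$, and $F_l(Q)=y(Q)$ when $t_Q\le t_l$. For (a), it suffices to show by induction that $F_l$ is $w$-Lipschitz for $\Omega_l$ on all events.

If $l$ is inactive, then $F_l=F_{l-1}$ and $\Omega_l\ge\Omega_{l-1}$. Let $l$ be active. If $Q$ does not hear $P_l$, the induction hypothesis and (10) give

$$|F_{l-1}(Q)-c_l|\le w\,\Omega_{l-1}(P_l^-,Q)+wh\le w\,\Omega_l(P_l,Q).$$

A clamp of radius $w\,\Omega_l(P_l,Q)$ would therefore leave $F_{l-1}(Q)$ unchanged. Together with (9), this shows that at *every* event,

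$$F_l=\max\Big\{c_l-w\,\Omega_l(P_l,\cdot),\ \min\big\{F_{l-1},\ c_l+w\,\Omega_l(P_l,\cdot)\big\}\Big\}.$$

The three functions on the right are $w$-Lipschitz for $\Omega_l$, and hence so is $F_l$. This proves (a).

Evaluating the same formula at $P_l$ gives $y(P_l)=c_l$, which is (b). In (c), all the events concerned hear all records and have $\tau=R$ for each, so they perform the same computation. ∎

### C. Two Gauges

The first gauge serves any number of sessions. Write $s\wedge t=\min\{s,t\}$, and extend the functions below to $x=0$ by continuity.

**Proposition 1.** For every command, the radii $\nu_q(x)=x\log_2(2R/x)$ admit a gauge. If $\Lambda(P,Q)$ and $|t_P-t_Q|$ are at most $x\le R$, it satisfies

$$\Omega_l(P,Q)\le x\log_2(8R/x).$$

*Proof.* The function $\omega(x)=x\log_2(4R/x)$ is increasing and concave on $[0,R]$. It satisfies

$$\omega(a)+\omega(b)-2a\ge\omega\big((a+b)\wedge R\big)\qquad(0\le a\le b\le R).\tag{11}$$

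For $0<a+b\le R$, this is the entropy inequality familiar from edge isoperimetry in the cube [13]. Namely, the binary entropy satisfies $H_2(x)\ge2x$ on $[0,\frac12]$, so

$$\omega(a)+\omega(b)-\omega(a+b)=(a+b)H_2\Big(\frac a{a+b}\Big)\ge2a.$$

For $a+b\ge R$, the point $(a,b)$ lies in the triangle with vertices $(R/2,R/2)$, $(0,R)$ and $(R,R)$. The left side of (11) is concave and equals $2R=\omega(R)$ at each vertex. This proves (11).

Next, $\omega(\varrho)-\tau$ is a pseudometric. It is symmetric and vanishes on the diagonal. For events $P,P',P''$, let $a\le b$ be the numbers $\varrho(P,P')$ and $\varrho(P',P'')$ in increasing order. The reverse triangle inequality for $\tau$, with $\tau\le\varrho$, gives

$$-\tau(P,P'')\le2a-\tau(P,P')-\tau(P',P'').$$

Since $\varrho(P,P'')\le(a+b)\wedge R$, inequality (11) gives

$$\omega(\varrho(P,P''))\le\omega(a)+\omega(b)-2a.$$

The sum of these two inequalities is the triangle inequality.

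Now define the nondecreasing sequence of pseudometrics

$$\Omega_l(P,Q)=\omega(\varrho(P,Q))-\tau(P,Q)+2\,|t_P\wedge t_l-t_Q\wedge t_l|.$$

If $Q$ hears $P_l$, then $\varrho(P_l,Q)=\tau(P_l,Q)$ and the last term vanishes. This gives (9).

Otherwise $t_Q\le t_{l-1}+\Lambda(P_l,Q)$, because all these quantities are multiples of $h$. Compare $\Omega_l(P_l,Q)$ with $\Omega_{l-1}(P_l^-,Q)$ in two cases.

- If $t_Q\ge t_l$, then $\varrho=\Lambda$ and the last term is zero in both. The value of $\tau$ drops by exactly $h$.
- If $t_Q\le t_{l-1}$, then $\varrho$ does not decrease, $\tau$ grows by at most $h$, and the last term grows by $2h$.

Both cases give (10). Finally, under the stated bounds $\tau=|t_P-t_Q|$, so $\Omega_l\le\omega(x)+\tau\le x\log_2(8R/x)$. ∎

The second gauge is better when sessions are few.

**Proposition 2.** For every command with at most $k<\infty$ sessions, the radii $\nu_q(x)=2(q-1)x$ admit a gauge. If $\Lambda(P,Q)$ and $|t_P-t_Q|$ are at most $x$, it satisfies $\Omega_l(P,Q)\le2kx$.

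*Proof.* Define

$$\varrho_l(P,Q)=\max\big\{\Lambda(P,Q),\ |t_P\wedge(t_l+R)-t_Q\wedge(t_l+R)|\big\}.$$

Put $\Omega_l=0$ before the first active step. For later $l$, let $q$ be the session of the last active step up to $l$. The active steps of that session up to $l$ fill an interval $[t^-,t^+)$. Set

$$S_l(Q)=\max\big\{t^-,\ t^+\wedge\big(t_Q-T\operatorname{dist}(g_q,i_Q)\big)\big\},$$

$$\Omega_l(P,Q)=2(q-1)\varrho_l(P,Q)+|S_l(P)-S_l(Q)|.$$

Replacing $t_Q$ by $t_Q\wedge(t_l+R)$ does not change $S_l(Q)$. Hence $|S_l(P)-S_l(Q)|\le2\varrho_l(P,Q)$, and

$$2(q-1)\varrho_l\le\Omega_l\le2q\varrho_l.\tag{12}$$

This gives the stated bound. Both terms of $\Omega_l$ are nondecreasing in $l$ while $q$ is fixed, and (12) gives monotonicity when $q$ increases.

If $Q$ hears $P_l$, then $S_l(Q)=S_l(P_l)=t_l$ and $\varrho_l(P_l,Q)=\tau(P_l,Q)$. This gives (9).

Otherwise $t_Q\le t_{l-1}+\Lambda(P_l,Q)$, so no time is truncated. The two cases in the previous proof give $\varrho_l(P_l,Q)\ge\varrho_{l-1}(P_l^-,Q)$. It remains to account for the term $h$.

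- If $l$ is the first active step of session $q$, then $S_l(P_l)-S_l(Q)=h$, while $\Omega_{l-1}\le2(q-1)\varrho_{l-1}$.
- If it is not, then $S_l(Q)=S_{l-1}(Q)\le t_{l-1}$, while $S_{l-1}(P_l^-)=t_{l-1}$ and $S_l(P_l)=t_l$.

Both cases give (10). ∎

### D. Time-Delay Euler-Lagrange Swarm

The robots follow their references through the standard sliding variable [14].

**Lemma 4.** For all $A,\beta>0$ there is a gain $K$ with the following property. Let $x^{\rm r}$ have an absolutely continuous derivative, with $\|\dot x^{\rm r}\|,\|\ddot x^{\rm r}\|\le A$, $x^{\rm r}(0)=x_i(0)$ and $\dot x^{\rm r}(0)=0$. Put $\tilde x=x_i-x^{\rm r}$. Then the control $u_i=-K(\dot{\tilde x}+\tilde x)$ keeps $\|\tilde x\|\le\beta$ and $\dot x_i$ bounded. If eventually $x^{\rm r}$ is constant and $f_i=0$, then $\tilde x\to0$ and $\dot x_i\to0$.

*Proof.* Assume $\beta\le1$, and let $\mathbf s=\dot{\tilde x}+\tilde x$. Then

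$$M_i\dot{\mathbf s}+C_i\mathbf s=-K\mathbf s+\mathbf b,\qquad\mathbf b=f_i-M_i(\ddot x^{\rm r}-\dot{\tilde x})-C_i(\dot x^{\rm r}-\tilde x),$$

with $M_i,C_i$ evaluated along the motion. As long as $\|\mathbf s\|\le\beta$, it follows that $\|\tilde x\|\le\beta$ and $\|\dot{\tilde x}\|\le2$. By P.1 and P.3,

$$\|\mathbf b\|\le W=\bar f+\lambda_2(A+2)+c_0(A+2)^2.$$

By P.2, $V=\frac12\mathbf s^{\mathsf T}M_i\mathbf s$ satisfies $\dot V\le-K\|\mathbf s\|^2+W\|\mathbf s\|$, and $V(0)=0$. Hence $V\le\lambda_2W^2/(2K^2)$ and $\|\mathbf s\|\le\sqrt{\lambda_2/\lambda_1}\,W/K$. For large $K$ this is less than $\beta$, so the bounds hold for all time.

Once $x^{\rm r}$ is constant and $f_i=0$, the bound on $\mathbf b$ improves to $\lambda_2(\|\mathbf s\|+\|\tilde x\|)+2c_0\|\tilde x\|$. Therefore

$$\frac{\mathrm d}{\mathrm dt}\Big(V+\tfrac12\|\tilde x\|^2\Big)\le-(K-\lambda_2)\|\mathbf s\|^2+(\lambda_2+2c_0+1)\|\mathbf s\|\|\tilde x\|-\|\tilde x\|^2.$$

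The right side is negative definite for large $K$, which gives convergence. ∎

Vector references come from averaging scalar ones over directions, a device from the theory of projection constants [15]. Let $\mathrm d\theta$ be the uniform probability measure on the unit sphere of $\mathbb R^n$, so that $n\int\theta\theta^{\mathsf T}\mathrm d\theta=I$. Put

$$\gamma_n=n\int|\theta_1|\,\mathrm d\theta.$$

Then $\gamma_1=1$, $\gamma_2=4/\pi$ and $\gamma_3=3/2$. The Cauchy-Schwarz inequality gives $\gamma_n\le\sqrt n$.

**Theorem 2.** Under Assumptions 1-4, Problem 1 is solvable for every $\delta>0$ if

$$D>\gamma_n\min\{2k,\ \log_2d+3\}\,\frac{\bar fT}{\epsilon}.$$

For $k=1$, the factor $\gamma_n$ can be omitted.

*Proof.* Let $\chi(x)$ be $x\log_2(8R/x)$ or $2kx$, whichever is smaller at $x=T$, and use the radii of the corresponding proposition. The hypothesis says that $\gamma_nv\chi(T)<\epsilon$. Choose $\eta>0$ so small that $w=v+\eta$ satisfies

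$$\eta T+\gamma_nw\chi(T)<\epsilon.\tag{13}$$

It suffices to analyse the closed loop in which no message is lost. If that loop satisfies (2), it is the actual one.

*References.* Robot 1 floods $x_1(0)$, which all robots know by time $R$. Define

$$z_i(t)=x_i(0)+\min\Big\{1,\frac{\eta\max\{t-R,0\}}{rd}\Big\}\big(x_1(0)-x_i(0)\big).$$

These points move at speed at most $\eta$, stay within $\hat r$ of their neighbours, and reach $x_1(0)$ in finite time. For an active step $l$ with informed robot $g$, put

$$U_l=\frac1D\int_{t_{l-1}}^{t_l}f-\big(z_g(t_l)-z_g(t_{l-1})\big),\qquad\|U_l\|\le wh.$$

For each unit vector $\theta$, run Algorithm 1 with $\Delta_l=\theta^{\mathsf T}U_l$. Its output $y^\theta$ is continuous in $\theta$. Let $Y=n\int\theta\,y^\theta\,\mathrm d\theta$. Lemma 3(b) gives $Y(P_l)-Y(P_l^-)=U_l$. Testing $Y(P)-Y(Q)$ against a unit vector and using Lemma 3(a) gives

$$\|Y(P)-Y(Q)\|\le\gamma_nw\chi(x)\qquad\text{if }\max\{\Lambda(P,Q),|t_P-t_Q|\}\le x\le T.\tag{14}$$

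For $k=1$ all radii vanish. Then $y^\theta$ is linear in $\theta$, so $y^\theta=\theta^{\mathsf T}Y$ and (14) holds without $\gamma_n$. The whole proof then applies with $\gamma_n$ replaced by $1$.

Set $\xi_i(t)=z_i(t_l)+Y(i,t_l)$ on $[t_l,t_{l+1})$, and $\xi_i(t)=x_i(0)$ for $t<0$. By (14), each jump of $\xi_i$ has size at most

$$J=\eta h+\gamma_nw\chi(h),$$

which tends to $0$ with $h$. The causal average

$$x_i^{\rm r}(t)=h^{-2}\int_0^h\!\!\int_0^h\xi_i(t-a-b)\,\mathrm da\,\mathrm db$$

starts at rest at $x_i(0)$. It satisfies $\|x_i^{\rm r}-\xi_i\|\le2J$, $\|\dot x_i^{\rm r}\|\le J/h$ and $\|\ddot x_i^{\rm r}\|\le2J/h^2$. Lemma 4 with $\beta=J$ provides a control with $\|x_i-\xi_i\|\le3J$.

*Objective 1.* Let $i,j$ be neighbours and $0\le t-s\le T$. Round both times down to sampling times, replacing a negative time by $0$. They still differ by at most $T$, so

$$\|x_i(t)-x_j(s)\|\le\hat r+\eta T+\gamma_nw\chi(T)+6J.$$

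By (13), this is less than $r$ for small $h$.

*Objective 2.* Over each active step, the reference $\xi_g$ of the informed robot changes by exactly $D^{-1}\int f$. An interval within a session consists of active steps and at most two partial steps. The partial steps contribute at most one jump of $\xi_g$, and at most $2vh$ to $D^{-1}\int f$. The left side of (3) is thus at most $7J+2vh$, which is below $\delta$ for small $h$.

*Objective 3.* Lemma 4 bounds the velocities. If the sessions stop, Lemma 3(c) makes all $\xi_i$ equal to one constant after a finite time. Lemma 4 then gives convergence. ∎

**Remark 3.** Records older than $R$ can be merged into one stored value per direction, because their clamps no longer change. Using the $n$ coordinate axes in place of the sphere gives finite-dimensional messages and the factor $\sqrt n$. For $k=1$, the swarm also synchronizes if the session never ends but $f$ eventually vanishes, since then $U_l=0$ eventually. This covers the synchronization objective of [1].

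**Corollary 1.** Under Assumptions 1-4, let $d\ge2$ and $\mu=\min\{2k,\lfloor\log_2d\rfloor+1\}$. Then

$$\mu-\tfrac12\sqrt{\mu-2}\ \le\ \frac{\epsilon D_k^*}{\bar fT}\ \le\ \gamma_n\min\{2k,\ \log_2d+3\}.$$

In addition:

- (a) $D_1^*=2\bar fT/\epsilon$ for every $n$.
- (b) $D_k^*\ge(\lfloor\log_2d\rfloor+1)\bar fT/\epsilon$ for every $n$ when $k\ge\lfloor\log_2d\rfloor$.
- (c) For $n=1$, $D_k^*=(1+o(1))\min\{2k,\log_2d\}\,\bar fT/\epsilon$ as $\mu\to\infty$, uniformly over networks.

*Proof.* Theorem 2 gives the upper bounds. Theorem 1 with $L=1$ and $\delta\to0$ gives

$$D_k^*\ge\Gamma(k,m)\,\bar fT/\epsilon\qquad(1\le m\le\log_2d).\tag{15}$$

This yields (b). Next, $\Gamma(k,m)=\mathbb E\min\{2k,Z\}$, where $Z=2+2Z_{m-1}$ has mean $m+1$ and variance $m-1$. For $m=\mu-1$,

$$\Gamma(k,m)\ge\mathbb E\min\{\mu,Z\}=\mu-\tfrac12\mathbb E|Z-\mu|\ge\mu-\tfrac12\sqrt{\mu-2}.$$

For $k=1$, $\mu=2$, which gives (a). Finally, $\min\{2k,\log_2d+3\}\le\mu+3$ gives (c). ∎

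**Remark 4.** For comparison, take the conditions of [1, Theorem 2], in the notation and equation numbers of that paper, with all delay bounds equal to $T$ and $\hat r>0$.

- The condition $\omega_3>0$ implies $\psi_{\max}>\Delta\ge\bar f^2/(\rho(B+\sigma D))$.
- Its equations (38) and (39), with $e^{\rho T}\ge\rho T$, then imply $D\ge\Omega T>(\bar fT/(\kappa\epsilon))^2$.
- The condition $\omega_1>0$ implies $\kappa<r^2/((N-1)\hat r^2)$.

The damping gain injected at each robot therefore exceeds $(N-1)^2(\hat r/r)^4(\bar fT/\epsilon)^2$ on every tree. For the same commands, Corollary 1(a) shows that the damping felt by the operator need not depend on $N$. The design of [1] does use less information, since it exchanges only positions and needs no clock.

## IV. Examples

The following family of trees shows that Theorem 2 cannot be improved for all networks, even in its additive constant.

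**Proposition 3.** Let $\mathcal G$ consist of three paths of length $2^{m-1}$ joined at one end, where $m\ge1$, so that $d=2^m$. Let $n=1$ and $\epsilon=r$, so that all robots start at one point. Then

$$D_\infty^*=(\log_2d+3)\,\frac{\bar fT}{\epsilon}.$$

*Proof.* Theorem 2 gives the upper bound. For the lower bound, start from a pair of leaves, which has slope $0$.

Given a pair of leaves with slope $p$, apply Lemma 1 with the third leaf as $j$ and $\ell=d$. Some $A_\sigma$ is at least $pd/2$. Pulling that end produces a pair of leaves with slope at least $p/2+vT-\delta/d$. Repeating this step produces slopes above any number smaller than $2vT-2\delta/d$.

Lemma 2 with $L=1$ and $\Gamma(\infty,m)=m+1$ now gives

$$r\ge(m+3)vT-5\delta.$$

Letting $\delta\to0$ completes the proof. ∎

For a numerical illustration, consider any network of diameter $64$, with $n=1$. Take the values $\epsilon=0.08$ m and $T=0.01$ s from the experiments of [1]. Theorem 2 and (15) with $m=6$ give the following ranges, rounded outward.

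| Sessions $k$ | $\epsilon D_k^*/(\bar fT)$ | Limiting speed $\bar f/D_k^*$ (m/s) |
|---|---|---|
| 1 | 2 | 4 |
| 2 | 3.93 to 4 | 2 to 2.04 |
| 3 | 5.56 to 6 | 1.33 to 1.44 |
| unlimited | 7 to 9 | 0.88 to 1.15 |

## V. Conclusions

This paper has bounded the least damping that keeps every link of a fixed delayed network of diameter $d\ge2$ intact during teleoperation. With a fixed informed robot, the answer is $2\bar fT/\epsilon$, whatever the size of the swarm. Unlimited unannounced handovers force every deterministic distributed controller to pay a factor logarithmic in the diameter. A clamping controller matches the leading constant for robots with one degree of freedom. For $n\ge2$ and $k\ge2$, the leading constant is determined only up to the factor $\gamma_n$. The controller relies on a common clock, relayed records and high-gain local tracking, and no passivity property is claimed for it. Whether the same constants are attainable with position-only messages or saturated actuators remains open.
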